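# Sharp universal bounds for total Sobol indices under stochastic ordering of model parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For suitable additive and multiplicative models, the Sobol index of an input increases with the uncertainty on that input. In general it does not. We prove that total indices are consistent with stochastic orders up to universal constants, for all monotone and all convex models, and we determine these constants. Suppose that the log-concave law of $n$ inputs is replaced by any law that is smaller for the convex order. Their total index is then multiplied by at most $(n+1)^2$ if the model is convex in these inputs, and by at most $e$ if $n=1$ and the model is monotone in that input. Both constants are optimal, and neither depends on the other inputs. The main step is a sharp inequality for convex functions of log-concave random vectors.

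## Introduction

A global sensitivity analysis of a model $f(X_1,\dots,X_k)$ starts from laws for the inputs, and these laws are seldom well known. A common precaution is to choose wide laws, often uniform ones, and then to freeze the inputs whose total Sobol index is small [15]. This is justified only if inputs that are negligible under a wide law remain negligible under narrower laws. An index is a ratio of variances, however, and narrowing an input may reduce the denominator faster than the numerator.

Cousin, Janon, Maume-Deschamps and Niang [6] formulated this problem in terms of stochastic orders. Under monotonicity and convexity assumptions, they proved that the index of an input increases with that input, for the dispersive and stochastic orders taken together, when $f$ is a sum or a product of functions of one variable. They also treated some sums of products, and gave counter-examples. Their conclusion raises two questions. Can the assumption on the form of $f$ be relaxed? Can stochastic orders provide universal bounds on the indices over a class of input laws?

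Later work has studied the variance decomposition under several laws [4], the derivatives of the indices with respect to the input densities [8], and their optimization over moment classes [16]. The robustness assessments obtained there require a further computation for each model.

We answer both questions for total indices. Let $S$ be the total index of a group of $n$ inputs under a reference law, and $S^*$ its value when this law is replaced by a smaller one. Theorems 2.4 and 2.9 give the following bounds.

| Dependence of $f$ on the group | Reference law | Order | Bound |
|---|---|---|---|
| convex | log-concave | convex | $S^*\le (n+1)^2\,S$ |
| convex | Gaussian | convex | $S^*\le (2n+2)\,S$ |
| monotone, $n=1$ | log-concave | convex | $S^*\le e\,S$ |
| monotone, $n=1$ | arbitrary | dispersive, same median | $S^*\le 2\,S$ |
| non decreasing and convex, $n=1$ | arbitrary | dispersive and stochastic | $S^*-S\le c\,S\,S^*$ |

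The last line concerns the ordering used in [6]. Its constant $c$ is explicit, and equals $3$ for uniform laws with a common left end point. The Gaussian constant is asymptotically optimal and all the others are optimal. Nothing is assumed about the number of other inputs, their laws, or the way they enter the model.

The proof has two parts. First, the worst ratio $S^*/S$ over a class of models is exactly the best constant in a comparison of second moments that involves the modified inputs only (Theorem 2.3). Second, we compute that constant. For monotone functions this reduces to classical tail comparisons, credited in Section 1.2. For convex functions we prove that

$$\|g(X^*)\|_{2}\le (n+1)\,\|g(X)\|_{2}$$

whenever $X$ is log-concave in $\mathbb R^n$, $X^*\le_{\rm cx}X$, and $g$ is convex and of arbitrary sign (Theorem 1.3). To our knowledge this inequality is new.

As in [6], for $\alpha\subset\{1,\dots,k\}$ we put $X_\alpha=(X_i,\ i\in\alpha)$ and $X^{-\alpha}=(X_i,\ i\notin\alpha)$.

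Section 1 contains the inequalities on second moments, and Section 2 transfers them to Sobol indices. Section 3 applies the results to two financial models from [6]. Section 4 discusses their scope.

## 1. Impact of the stochastic orders on second moments

### 1.1. Stochastic orders

General references are [13] for stochastic orders and [12] for log-concavity. The quantile function of a random variable $X$ is denoted by $F_X^{-1}$.

**Definition 1.1.**

1. For integrable random vectors of $\mathbb R^n$, $X^*\le_{\rm cx}X$ (convex order) means that $\mathbb E\phi(X^*)\le\mathbb E\phi(X)$ for every convex $\phi:\mathbb R^n\to\mathbb R$.
2. For random variables, $X^*\le_{\rm st}X$ (stochastic order) means that $F_X^{-1}-F_{X^*}^{-1}$ is non negative, and $X^*\le_{\rm disp}X$ (dispersive order) means that it is non decreasing.
3. A random vector $X$ of $\mathbb R^n$ is log-concave if it has a density $p$ that equals $e^{-V}$ on an open convex set $\Omega$, with $V:\Omega\to\mathbb R$ convex, and vanishes outside $\Omega$.

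Uniform, Gaussian and exponential laws are log-concave, as are their truncations and products. We use two standard facts: a log-concave density decays exponentially at infinity, and in dimension one its survival function is log-concave.

By Strassen's theorem [17], if $X^*\le_{\rm cx}X$, the two vectors can be constructed so that $\mathbb E(X\mid X^*)=X^*$. The barycentre of a law carried by an open convex set belongs to that set. For log-concave $X$, the conditional Jensen inequality therefore gives

$$X^*\in\Omega\ \text{ a.s.},\qquad \mathbb E\phi(X^*)\le\mathbb E\phi(X)\quad\text{for every convex }\phi:\Omega\to[0,\infty).\tag{1.1}$$

In this section we look for constants $K$ such that

$$\mathbb E\,g(X^*)^2\le K\,\mathbb E\,g(X)^2\tag{1.2}$$

for every $g$ in a class that is stable under addition of constants. In particular, $g$ may change sign.

### 1.2. Monotone functions

The tail bound with constant $e$ below goes back to Kemperman (see [14, Chapter 25], and [11, 2] for extensions). The constant $2$ for the uniform law appears in [9]. We include the short proofs.

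**Proposition 1.2.** *Let $X,X^*$ be random variables. Inequality (1.2) holds for every monotone $g$ if and only if $\mathbb P(X^*\in H)\le K\,\mathbb P(X\in H)$ for every open or closed half-line $H$. One may take*

1. *$K=e$ if $X$ is log-concave and $X^*\le_{\rm cx}X$;*
2. *$K=2$ if $X$ is uniform and $X^*\le_{\rm cx}X$;*
3. *$K=2$ if $X^*\le_{\rm disp}X$ and $F_{X^*}^{-1}(1/2)=F_X^{-1}(1/2)$.*

*Proof.* Necessity follows by taking $g=\mathbf 1_H$. Conversely, the condition implies $K\ge1$. If $g$ is monotone and $s>0$, the set $\{g^2>s\}$ is the disjoint union of $\{g>\sqrt s\}$ and $\{g<-\sqrt s\}$. Each of these is empty, the whole domain, or the trace of a half-line on the domain. Hence $\mathbb P(g(X^*)^2>s)\le K\,\mathbb P(g(X)^2>s)$, and we integrate in $s$.

(1) By symmetry, and because $X$ has no atom, it is enough to consider $H=[t,\infty)$. Let $\overline F$ be the survival function of $X$. The case $\overline F(t)=1$ is trivial, and the case $\overline F(t)=0$ follows from (1.1). Otherwise log-concavity provides $\lambda>0$ such that $\overline F(x)\le\overline F(t)e^{-\lambda(x-t)}$ for all $x$. Then

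$$\mathbb P(X^*\ge t)\le\mathbb E(1+\lambda(X-t))_+=\lambda\int_{t-1/\lambda}^\infty\overline F(x)\,dx\le e\,\overline F(t).$$

(2) For $X$ uniform on $(0,1)$ and $0<t<1$, we have $\mathbb P(X^*\le t)\le\mathbb E(2-X/t)_+\le2t$. The other half-lines are handled by symmetry and (1.1).

(3) Let $m$ be the common median, and take $X=F_X^{-1}(U)$, $X^*=F_{X^*}^{-1}(U)$ with $U$ uniform on $(0,1)$. Then $X^*$ lies between $m$ and $X$. If $m\notin H$, the event $X^*\in H$ implies $X\in H$. If $m\in H$, then $\mathbb P(X\in H)\ge1/2$. ∎

### 1.3. Convex functions

**Theorem 1.3.** *Let $X$ be a log-concave random vector of $\mathbb R^n$ and let $X^*\le_{\rm cx}X$. For every convex $g:\Omega\to\mathbb R$,*

$$\mathbb E\,g(X^*)^2\le(n+1)^2\,\mathbb E\,g(X)^2 .$$

The difficulty is that $g^2$ need not be convex where $g<0$. We shall replace it by the convex function $\max(L,g,0)^2$, for a suitable affine $L$, and estimate the latter along rays. Comparison with a linear function on each ray is the classical device behind Berwald's inequality [3]. The exact constant for general log-concave laws comes from the next lemma. We write $N=n+1$.

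**Lemma 1.4.** *Let $\lambda\ge0$, $c\in\mathbb R$, and*

$$h(r)=N^2(\lambda r-1)^2-\max(1-cr,\ \lambda r-1,\ 0)^2 .$$

*Then, for every $R\ge0$,*

$$I(R)=\int_0^R h(r)\,r^{n-1}e^{(n+3)cr}\,dr\ \ge\ 0 .$$

*Proof.* By continuity we may assume $\lambda>0$, and by a change of scale $\lambda=1$. Then $h(r)<0$ if and only if $N|r-1|<1-cr$, that is,

$$(N-c)r>n\quad\text{and}\quad (N+c)r<n+2 .$$

If no $r>0$ satisfies these conditions, there is nothing to prove. Otherwise they define an interval $(r_1,r_2)$, where $r_2=(n+2)/(N+c)$ if $N+c>0$, and $r_2=\infty$ if not. The function $I$ starts from $0$ and decreases only on this interval. It is thus enough to show that $I(r_2)\ge0$.

The concave function $1-cr-(r-1)_+$ is positive at $0$ and on $(r_1,r_2)$, hence on $[0,r_2)$. On that interval,

$$h(r)=N^2(r-1)^2-(1-cr)^2=\bigl(n-(N-c)r\bigr)\bigl(n+2-(N+c)r\bigr).\tag{1.3}$$

Suppose first that $r_2<\infty$. Put $r=r_2s$ and $a=(n+3)c\,r_2$. Since $(N-c)r_2=n+2-2a/(n+3)$, the number $I(r_2)$ is a positive multiple of

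$$J=\int_0^1\Bigl(n-(n+2)s+\frac{2as}{n+3}\Bigr)s^{n-1}(1-s)e^{as}\,ds .$$

Integrating the derivative of $s^n(1-s)^2e^{as}$ gives

$$\int_0^1\bigl(n-(n+2)s+as(1-s)\bigr)s^{n-1}(1-s)e^{as}\,ds=0 .$$

We subtract this identity from $J$. With $s_0=(n+1)/(n+3)$, we obtain

$$J=\int_0^1a(s-s_0)\,e^{as}\,s^n(1-s)\,ds .$$

Now $\int_0^1(s-s_0)s^n(1-s)\,ds=0$. Therefore

$$J=\int_0^1(as-as_0)\,(e^{as}-e^{as_0})\,s^n(1-s)\,ds\ \ge\ 0 .$$

Suppose next that $r_2=\infty$, so that $c<0$. Let $\Gamma$ have the gamma law with shape $n$ and scale $1$, and put $b=1/((n+3)|c|)$. By (1.3), $I(\infty)$ is a positive multiple of

$$N^2\,\mathbb E(b\Gamma-1)^2-\mathbb E\Bigl(1+\frac{\Gamma}{n+3}\Bigr)^2 .$$

Minimizing over $b$ shows that the first term is at least $N^2\bigl(1-(\mathbb E\Gamma)^2/\mathbb E\Gamma^2\bigr)=n+1$. The second term equals

$$1+\frac{2n}{n+3}+\frac{n(n+1)}{(n+3)^2}\le1+\frac n2+\frac n4 .$$

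Hence $I(\infty)\ge0$. ∎

**Proposition 1.5.** *Let $X$ be log-concave, and let $g:\Omega\to\mathbb R$ be convex with $\mathbb E g(X)^2<\infty$. Let $y\in\Omega$ satisfy $g(y)<0$, let $\xi$ be a subgradient of $V$ at $y$, and set*

$$L(x)=-g(y)\Bigl(1+\frac{\langle\xi,x-y\rangle}{n+3}\Bigr).$$

*Then $\mathbb E\max(L(X),g(X),0)^2\le N^2\,\mathbb E\,g(X)^2$.*

*Proof.* We may assume that $y=0$ and $g(0)=-1$. Put

$$\Psi(l,s)=N^2s^2-\max(l,s,0)^2=\min\bigl(N^2s^2-l_+^2,\ N^2s^2-s_+^2\bigr).$$

For fixed $l$, this function is non increasing for $s\le0$ and non decreasing for $s\ge0$. The variable $\Psi(L(X),g(X))$ is integrable, and we must show that its mean is non negative. In polar coordinates, it suffices to prove that for every unit vector $u$,

$$\int_0^\rho\Psi\bigl(L(ru),g(ru)\bigr)\,r^{n-1}p(ru)\,dr\ge0,\qquad \rho=\sup\{r:\ ru\in\Omega\}.\tag{1.4}$$

Set $c=-\langle\xi,u\rangle/(n+3)$, so that $L(ru)=1-cr$. The convex function $V(ru)-r\langle\xi,u\rangle$ is minimal at $r=0$, hence non decreasing on $[0,\rho)$. Thus

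$$p(ru)=e^{(n+3)cr}w(r),$$

where $w\ge0$ is non increasing on $[0,\infty)$ and vanishes for $r\ge\rho$.

Let $r_0=\sup\{r\in[0,\rho):\ g(ru)<0\}\in(0,\infty]$ and $\lambda=1/r_0$. If $r<r'<r_0$, convexity gives $g(ru)\le r/r'-1$. Letting $r'$ tend to $r_0$, we get

$$g(ru)\le\lambda r-1\le0\qquad(0\le r<r_0).$$

If $r_0<\rho$, then $g(r_0u)=0$, and convexity gives

$$g(ru)\ge\lambda r-1\ge0\qquad(r_0\le r<\rho).$$

In both ranges,

$$\Psi(L(ru),g(ru))\ge\Psi(1-cr,\lambda r-1)=h(r),$$

with $h$ as in Lemma 1.4. The integral in (1.4) is therefore at least

$$\int_0^\infty h(r)\,r^{n-1}e^{(n+3)cr}w(r)\,dr ,$$

which converges absolutely because $p$ decays exponentially.

Write $w(r)=\int_0^\infty\mathbf 1_{\{w(r)>\tau\}}d\tau$. Each set $\{w>\tau\}$ is empty or is an interval starting at $0$. By Fubini's theorem, the last integral is a mixture of the quantities $I(R)$, with $R\in[0,\infty]$. Lemma 1.4 shows that it is non negative. ∎

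*Proof of Theorem 1.3.* We may assume that $\mathbb E g(X)^2<\infty$. Let $\eta=\max(-g(X^*),0)$. Since $g$ has an affine minorant, (1.1) shows that $\eta$ and $X^*$ have moments of all orders. If $\eta=0$ almost surely, we apply (1.1) to $g_+^2$ and are done.

Otherwise, put

$$y=\frac{\mathbb E(\eta X^*)}{\mathbb E\eta}\in\Omega .$$

Jensen's inequality for the probability $\eta\,d\mathbb P/\mathbb E\eta$ gives

$$-g(y)\,\mathbb E\eta\ \ge\ -\mathbb E\bigl(\eta\,g(X^*)\bigr)=\mathbb E\eta^2>0 .\tag{1.5}$$

Let $L$ be the affine function of Proposition 1.5 at the point $y$. Since $L(y)=-g(y)$,

$$\mathbb E\eta^2\le L(y)\,\mathbb E\eta=\mathbb E\bigl(\eta\,L(X^*)\bigr)\le\mathbb E\bigl(\eta\,L_+(X^*)\bigr).$$

The Cauchy–Schwarz inequality yields

$$\mathbb E\eta^2\le\mathbb E\bigl(L_+(X^*)^2\,\mathbf 1_{\{\eta>0\}}\bigr).$$

On $\{\eta=0\}$ we have $g(X^*)\ge0$. With the convex function $\phi=\max(L,g,0)^2$, we conclude from (1.1) and Proposition 1.5 that

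$$\mathbb E g(X^*)^2=\mathbb E\eta^2+\mathbb E\bigl(g(X^*)^2\mathbf 1_{\{\eta=0\}}\bigr)\le\mathbb E\phi(X^*)\le\mathbb E\phi(X)\le N^2\,\mathbb E g(X)^2 .\qquad∎$$

**Remark 1.6.** Take $X^*=\mathbb EX$, apply the theorem to $g-s$, and optimize over $s\in\mathbb R$. This gives a reverse Jensen inequality for log-concave vectors:

$$0\le\mathbb E g(X)-g(\mathbb EX)\le\sqrt{n(n+2)\operatorname{Var}g(X)} .$$

Equality holds on the right when $X$ is uniform on $(-1,1)^n$ and $g(x)=\|x\|_\infty$.

For Gaussian vectors the constant is only linear in the dimension.

**Proposition 1.7.** *If $X$ is a non degenerate Gaussian vector of $\mathbb R^n$ and $X^*\le_{\rm cx}X$, then (1.2) holds for every convex $g$ with $K=2n+2$.*

*Proof.* We may assume that $X$ is standard, that $\mathbb E(X\mid X^*)=X^*$, and that $\mathbb Eg(X)^2<\infty$. Keep $\eta$ and $y$ from the previous proof, the case $\eta=0$ being settled as before. For $0<t\le1/2$,

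$$\mathbb E g\bigl((1-t)X+ty\bigr)\le(1-t)\,\mathbb E g(X)+t\,g(y).$$

Consider the density of the law of $(1-t)X+ty$ with respect to that of $X$. This density and its derivative in $t$ are bounded by $Ce^{C|x|}$, and the derivative at $t=0$ is $n-|x|^2+\langle x,y\rangle$. Differentiating at $t=0$, we find

$$-g(y)\le\mathbb E\bigl[g(X)\bigl(|X|^2-n-1-\langle X,y\rangle\bigr)\bigr]\le\|g(X)\|_2\sqrt{2n+1+|y|^2}.$$

Since $\mathbb E(\eta X)=y\,\mathbb E\eta$, Bessel's inequality gives $(\mathbb E\eta)^2(1+|y|^2)\le\mathbb E\eta^2$. Together with (1.5), these bounds imply $\mathbb E\eta^2\le(2n+1)\,\mathbb Eg(X)^2$. It remains to add $\mathbb E g_+(X^*)^2\le\mathbb E g(X)^2$. ∎

## 2. Impact on total Sobol indices

### 2.1. Some facts on total indices

From now on $X=(X_1,\dots,X_k)$ has independent components. The total index of a group $\beta\subset\{1,\dots,k\}$ is

$$S_{T_\beta}=\frac{\mathbb E\operatorname{Var}(f(X)\mid X^{-\beta})}{\operatorname{Var}f(X)} .$$

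It is the share of variance carried by the terms of the Hoeffding decomposition that meet $\beta$. In particular,

$$S_{T_j}\le S_{T_{\{i,j\}}}\le S_{T_i}+S_{T_j}.\tag{2.1}$$

We fix a group $\alpha$ of $n$ inputs. The vector $X^*$ is obtained from $X$ by replacing $X_\alpha$ with a vector $X_\alpha^*$ independent of $X^{-\alpha}$, and a star marks the indices of $f(X^*)$. The function $f$ is Borel, and its argument $x_\alpha$ ranges over a convex set carrying both laws. We assume that $f(X)$ and $f(X^*)$ have finite, non zero variances. For the indices of groups containing $\alpha$, independence within $X_\alpha$ or within $X_\alpha^*$ plays no role and may be dropped.

The next lemma is a conditional version of the least squares description of a correlation ratio, familiar from the theory of optimal transformations [5]. Its purpose here is to remove the denominator of the index.

**Lemma 2.1.** *Let $\beta\subset\gamma$, with $S_{T_\gamma}>0$. Let $\Phi$ be the set of functions $\varphi$ such that $\mathbb E(\varphi(X^{-\beta})\mid X^{-\gamma})=0$ and $\mathbb E\varphi(X^{-\beta})^2=1$. If $\Phi$ is empty, then $S_{T_\beta}=S_{T_\gamma}$. Otherwise*

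$$\frac{S_{T_\beta}}{S_{T_\gamma}}=\inf\ \mathbb E\bigl(t f(X)-\psi(X^{-\gamma})-\varphi(X^{-\beta})\bigr)^2,\tag{2.2}$$

*where the infimum is over $t\in\mathbb R$, square integrable $\psi$, and $\varphi\in\Phi$.*

*Proof.* Let $W=f(X)-\mathbb E(f(X)\mid X^{-\gamma})$ and $M=\mathbb E(W\mid X^{-\beta})$. Then

$$\frac{S_{T_\beta}}{S_{T_\gamma}}=1-\frac{\mathbb EM^2}{\mathbb EW^2},\qquad\mathbb E(M\mid X^{-\gamma})=0 .$$

If $\Phi$ is empty, then $M=0$. Otherwise fix $\varphi\in\Phi$. Minimizing over $\psi$ in (2.2) gives $\mathbb E(tW-\varphi)^2$. Minimizing next over $t$ gives $1-(\mathbb E(M\varphi))^2/\mathbb EW^2$. Finally, the supremum of $(\mathbb E(M\varphi))^2$ over $\Phi$ is $\mathbb EM^2$. ∎

**Remark 2.2.** Take $\gamma=\{1,\dots,k\}$, so that $S_{T_\gamma}=1$, and $\beta\supset\alpha$. Formula (2.2) expresses $S_{T_\beta}$ as an infimum of linear functionals of the law of $X_\alpha$. For every model, $S_{T_\beta}$ is therefore a concave function of that law. Concavity is DeGroot's requirement for a measure of uncertainty [7]; see also [1].

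### 2.2. Reduction to second moments

**Theorem 2.3.** *Let $\mathcal C$ be a class of functions of $x_\alpha$ that contains the constants and is stable under their addition. Consider the property*

$$\mathbb E\,g(X_\alpha^*)^2\le K\,\mathbb E\,g(X_\alpha)^2\qquad\text{for all }g\in\mathcal C.\tag{2.3}$$

1. *Assume (2.3), and assume that $f(\cdot,x^{-\alpha})\in\mathcal C$ for every $x^{-\alpha}$. If $\alpha\subset\beta\subset\gamma$ and $S_{T_\gamma},S^*_{T_\gamma}>0$, then*
$$\frac{S^*_{T_\beta}}{S^*_{T_\gamma}}\le K\,\frac{S_{T_\beta}}{S_{T_\gamma}} .\tag{2.4}$$
*In particular, $S^*_{T_\beta}\le K\,S_{T_\beta}$ for every $\beta\supset\alpha$.*

2. *Suppose that $\mathcal C$ is a convex cone of functions that are square integrable for both laws, and that some $g_0\in\mathcal C$ has positive variance for both. If $S^*_{T_\alpha}\le K\,S_{T_\alpha}$ for all models $f(x_\alpha,z)=z\,g(x_\alpha)$, with $g\in\mathcal C$ and a Bernoulli input $z$, then (2.3) holds.*

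*Proof.* (1) We have $K\ge1$ because $\mathcal C$ contains the constants. The admissible triples $(t,\psi,\varphi)$ in Lemma 2.1 depend only on the law of $X^{-\beta}$, so they are the same for $X$ and $X^*$. If $\Phi$ is empty, both ratios in (2.4) equal $1$.

Otherwise, fix a triple and a value of $x^{-\alpha}$. As a function of $x_\alpha$, the expression $tf-\psi-\varphi$ is a real multiple of an element of $\mathcal C$. We apply (2.3) to it and integrate over $x^{-\alpha}$:

$$\mathbb E\bigl(tf(X^*)-\psi-\varphi\bigr)^2\le K\,\mathbb E\bigl(tf(X)-\psi-\varphi\bigr)^2 .$$

Taking the infimum gives (2.4).

(2) For the model $z\,g(x_\alpha)$ with a Bernoulli input of parameter $\varepsilon$,

$$S_{T_\alpha}=\frac{\operatorname{Var}g(X_\alpha)}{\mathbb Eg(X_\alpha)^2-\varepsilon\,(\mathbb Eg(X_\alpha))^2}\ \xrightarrow[\varepsilon\to0]{}\ \frac{\operatorname{Var}g(X_\alpha)}{\mathbb Eg(X_\alpha)^2}.\tag{2.5}$$

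Let $g\in\mathcal C$ have positive variance for both laws. Let $G$ and $G^*$ be the Gram matrices of the pair $(1,g)$ for these laws; their determinants are the two variances. Applying the hypothesis and (2.5) to $g+\lambda$, for every $\lambda\in\mathbb R$, we obtain the inequality of quadratic forms

$$\frac{G}{\det G}\le K\,\frac{G^*}{\det G^*}.$$

For a positive definite $2\times2$ matrix, $G/\det G=Q^{\mathsf T}G^{-1}Q$, where $Q$ is the rotation by $\pi/2$. Hence $G^{-1}\le K(G^*)^{-1}$. Inversion reverses the order, so $G^*\le KG$, which contains (2.3) for $g$.

For general $g\in\mathcal C$, the function $g+\delta g_0$ has positive variances for all small $\delta>0$, and we let $\delta$ tend to $0$. ∎

For instance, if the law of $X_\alpha^*$ has a density at most $K$ with respect to that of $X_\alpha$, then

$$S^*_{T_\alpha}\le K\,S_{T_\alpha}\quad\text{for every model}.\tag{2.6}$$

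This constant blows up as the new law concentrates. The bounds that follow do not.

### 2.3. Relationship with stochastic orders for monotone or convex models

We call $f$ *convex in $x_\alpha$ up to sign* if each function $f(\cdot,x^{-\alpha})$ is convex or concave. We call it *monotone in $x_i$* if each function $f(\cdot,x^{-i})$ is monotone. The sign or the direction may depend on the other inputs.

**Theorem 2.4.** *Let $\beta\supset\alpha$ and $n=|\alpha|$.*

1. *Let $f$ be convex in $x_\alpha$ up to sign. If $X_\alpha$ is log-concave and $X_\alpha^*\le_{\rm cx}X_\alpha$, then*
$$S^*_{T_\beta}\le(n+1)^2\,S_{T_\beta}.$$
*For Gaussian $X_\alpha$, the constant may be replaced by $2n+2$.*

2. *Let $\alpha=\{i\}$ and let $f$ be monotone in $x_i$. If $X_i$ is log-concave and $X_i^*\le_{\rm cx}X_i$, then*
$$S^*_{T_\beta}\le e\,S_{T_\beta}.$$
*For uniform $X_i$, the constant may be replaced by $2$.*

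3. *Let $\alpha=\{i\}$ and let $f$ be monotone in $x_i$. If $X_i^*\le_{\rm disp}X_i$ and $F_{X_i^*}^{-1}(1/2)=F_{X_i}^{-1}(1/2)$, then*
$$S^*_{T_\beta}\le2\,S_{T_\beta}.$$

*The Gaussian constant is asymptotically optimal as $n\to\infty$. All the other constants are optimal, already for $\beta=\alpha$, $k=n+1$ and independent inputs.*

*Proof.* The inequalities follow from Theorem 2.3(1), together with Theorem 1.3 and Propositions 1.7 and 1.2.

For optimality we apply Theorem 2.3(2) to the cone of convex, or of non decreasing, functions that are square integrable for both laws. It is then enough to bound the constant in (2.3) from below. In each case we take

$$X_\alpha^*=\mathbb EX_\alpha+\theta(X_\alpha-\mathbb EX_\alpha),\qquad0<\theta<1,$$

which is smaller than $X_\alpha$ for the convex order, and we let $\theta$ tend to $0$.

Let $X_\alpha$ be uniform on $(-1,1)^n$. The variable $\|X_\alpha\|_\infty$ has mean $n/(n+1)$ and second moment $n/(n+2)$. For

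$$g(x)=\frac{n+2}{n+1}\|x\|_\infty-1$$

we get $\mathbb Eg(X_\alpha)^2=(n+1)^{-2}$, while $\mathbb Eg(X_\alpha^*)^2\to1$.

Let $X_\alpha$ be standard Gaussian, and take $g(x)=|x|\,\mathbb E|X_\alpha|/n-1$. The ratio of second moments tends to $n/\operatorname{Var}|X_\alpha|$. This is equivalent to $2n$, since the variance of the $\chi_n$ law tends to $1/2$.

For monotone functions we use $g=\mathbf 1_H$. If $X_i$ is standard exponential and $H=[1-\theta,\infty)$, the ratio is $e^{1-\theta}$. If $X_i$ is uniform on $(-1,1)$ and $H=[-\theta,\infty)$, it is $2/(1+\theta)$. The latter pair also satisfies the assumptions of (3). ∎

Modifying $n$ inputs one at a time would give the constant $4^n$ in part (1). The polynomial growth comes from joint convexity. For models that are only monotone in each input, exponential growth is unavoidable: with exponential inputs, a product of the indicators above gives the ratio $e^{n(1-\theta)}$.

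The examples of [6] show that a change of law may alter the ranking of the inputs. A sufficiently large gap prevents this.

**Proposition 2.5.** *Let $\alpha=\{i\}$, and let $K$ be a constant provided by Theorem 2.4. If $j\ne i$ and $S_{T_j}>2K\,S_{T_i}$, then $S^*_{T_j}\ge S^*_{T_i}$.*

*Proof.* Let $\gamma=\{i,j\}$. If $S^*_{T_\gamma}=0$, both starred indices vanish. Otherwise (2.4) and (2.1) give

$$\frac{S^*_{T_i}}{S^*_{T_i}+S^*_{T_j}}\le\frac{S^*_{T_i}}{S^*_{T_\gamma}}\le K\,\frac{S_{T_i}}{S_{T_\gamma}}\le K\,\frac{S_{T_i}}{S_{T_j}}<\frac12 .\qquad∎$$

The following three examples explain the assumptions of Theorem 2.4.

**Example 2.6.** Some assumption on $f$ is needed. Let $X_1$ be uniform on $(-1,1)$, let $X_1^*=\pm1/2$ with equal probabilities, and let $f=\mathbf 1_{\{x_1=1/2\}}+x_2$. Then $X_1^*\le_{\rm cx}X_1$, but $S_{T_1}=0<S^*_{T_1}$.

**Example 2.7.** Log-concavity cannot simply be dropped in parts (1) and (2). For the convex model $x_1^2+x_2$, take $X_1=\pm1$ with equal probabilities and $X_1^*$ uniform on $(-1,1)$. Again $S_{T_1}=0<S^*_{T_1}$.

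For monotone models, let $X_1$ take the values $0,1,2$ with probabilities $\frac12,\frac12-\delta,\delta$. Let $X_1^*$ take the values $0$ and $1+2\delta$ with equal probabilities. Then $X_1^*\le_{\rm cx}X_1$. Theorem 2.3(2), applied to $\mathbf 1_{(1,\infty)}$, shows that the best constant is at least $1/(2\delta)$.

**Example 2.8.** No such universal bounds exist for first order indices or Shapley effects. Let $X_1$ be uniform on $(-2,2)$ and $X_1^*$ uniform on $(-1,1)$. Let $X_2,\dots,X_k$ be Bernoulli with parameter $\varepsilon$, and

$$f(x)=\delta x_1+(x_1-1)_+\,x_2\cdots x_k,\qquad\delta>0 .$$

This model is non decreasing and convex in $x_1$. Since $f(X^*)=\delta X_1^*$, the first order index and the normalized Shapley effect of $X_1^*$ equal $1$.

Let $\delta\to0$ and then $\varepsilon\to0$. The variance of $f(X)$ concentrates on the Hoeffding terms indexed by $\{2,\dots,k\}$ and $\{1,\dots,k\}$. Thus the first order index of $X_1$ tends to $0$. Shapley effects divide each term equally among its inputs [10], so that of $X_1$ is at most $1/k$ in the limit.

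### 2.4. Relationship with the dispersive and stochastic orders

We return to the ordering of [6], where the larger input is both more dispersed and shifted to the right. For $U$ uniform on $(0,1)$, put

$$\Delta=F_{X_i}^{-1}(U)-F_{X_i^*}^{-1}(U).$$

**Theorem 2.9.** *Assume that $X_i^*\le_{\rm disp}X_i$, $X_i^*\le_{\rm st}X_i$ and $0<\operatorname{Var}\Delta<\infty$. Assume that each function $f(\cdot,x^{-i})$ is non decreasing and convex, or non increasing and concave. Then*

$$S_{T_i}\ \ge\ \frac{S^*_{T_i}}{1+c\,S^*_{T_i}},\qquad c=\frac{(\mathbb E\Delta)^2}{\operatorname{Var}\Delta}.$$

*For every law of $\Delta$, equality can be approached at every value of $S^*_{T_i}$ in $(0,1)$.*

*Proof.* We realize $X_i$ and $X_i^*$ as quantile functions of $U$. Then $\Delta$ is a non negative, non decreasing function of $U$. Let $g$ be non decreasing, convex, and square integrable for both laws. Write

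$$D=g(X_i)-g(X_i^*)=\Delta\,w,$$

with $w=0$ where $\Delta=0$. By the assumptions on $g$, the slope $w$ is also a non negative, non decreasing function of $U$. Thus $D$ and $g(X_i^*)$ have a non negative covariance, and

$$\operatorname{Var}g(X_i)\ge\operatorname{Var}g(X_i^*)+\operatorname{Var}D .$$

Chebyshev's covariance inequality for $\Delta$ and $w$, under the probability $\Delta\,d\mathbb P/\mathbb E\Delta$, gives

$$\mathbb E\Delta^2\ \mathbb ED\le\mathbb E\Delta\ \mathbb E(\Delta D)\le\mathbb E\Delta\,\|\Delta\|_2\|D\|_2 .$$

Hence $(\mathbb ED)^2\le\frac{c}{1+c}\mathbb ED^2$, that is, $(\mathbb ED)^2\le c\operatorname{Var}D$. We have shown that

$$\operatorname{Var}g(X_i)\ge\operatorname{Var}g(X_i^*)+\frac1c\bigl(\mathbb Eg(X_i)-\mathbb Eg(X_i^*)\bigr)^2.\tag{2.7}$$

This inequality is unchanged if $g$ is replaced by $-g$.

Put $m=\mathbb E(f(X)\mid X^{-i})$, $A=\mathbb E\operatorname{Var}(f(X)\mid X^{-i})$ and $B=\operatorname{Var}m$. Define $m^*,A^*,B^*$ in the same way, and let $d=\|m-m^*\|_2$. We may assume that $A^*>0$. Integrating (2.7) over the other inputs gives $A\ge A^*+d^2/c$. By the triangle and Cauchy–Schwarz inequalities,

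$$B\le\bigl(\sqrt{B^*}+d\bigr)^2\le\Bigl(\frac{B^*}{A^*}+c\Bigr)\Bigl(A^*+\frac{d^2}c\Bigr)\le\Bigl(\frac{B^*}{A^*}+c\Bigr)A .$$

Since $1/S_{T_i}=1+B/A$, this reads $1/S_{T_i}\le1/S^*_{T_i}+c$, as required.

For the last assertion, fix $\theta>0$. Let $X_i^*=b\,\mathbf 1_{\{U>1-\delta\}}$, with $b>0$ chosen so that $\operatorname{Var}X_i^*=\theta\operatorname{Var}\Delta$, and let $X_i=X_i^*+\Delta$. As $\delta\to0$,

$$0\le\operatorname{Cov}(X_i^*,\Delta)\le b\sqrt\delta\,\|\Delta\mathbf 1_{\{U>1-\delta\}}\|_2\longrightarrow0 .$$

Consider the model $z\,(x_i-\mathbb EX_i^*+\theta\,\mathbb E\Delta)$, with a Bernoulli input $z$ of parameter $\varepsilon$. Let $\varepsilon\to0$ and then $\delta\to0$. By (2.5),

$$1/S^*_{T_i}\to1+\theta c,\qquad 1/S_{T_i}\to1+(1+\theta)c .\qquad∎$$

Equivalently, $S^*_{T_i}-S_{T_i}\le c\,S_{T_i}S^*_{T_i}$. The inequality $S^*_{T_i}\le S_{T_i}$, obtained in [6] for sums and products, thus extends to every non decreasing convex model with an error of second order in the index. If $X_i^*$ is a contraction of $X_i$ towards its left end point, then $c=3$ for uniform laws and $c=1$ for exponential laws.

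## 3. Examples

A unimodal density on an interval, with its mean at the midpoint, is smaller than the uniform density for the convex order. Indeed, its difference with the uniform density has sign pattern $-,+,-$ (see [13]). One analysis with a uniform input therefore bounds the total index of that input over this whole class of laws.

The two models below are not covered by the theorems of [6]. The reference values are the numerical estimates in Tables 2 and 4 of its arXiv version, and our numerical bounds inherit their precision.

### 3.1. Vasicek model

For the short rate dynamics $dr_t=a(b-r_t)\,dt+\sigma\,dW_t$, the bond price at time $0$ is

$$P=\exp\Bigl(-r_0B(T)-b\,(T-B(T))+\frac{\sigma^2}2\int_0^TB(s)^2ds\Bigr),\qquad B(s)=\frac{1-e^{-as}}a .$$

It is jointly convex in $(b,\sigma)$, non increasing in $b$, and non decreasing in $\sigma\ge0$. Theorem 2.4 applies to $b$, to $\sigma$, and to the pair $(b,\sigma)$.

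Take $T=1$, $r_0=0.1$, $a$ and $\sigma$ uniform on $[0,1]$, and $b$ uniform on $[0,2]$. The reported total indices of $a,b,\sigma$ are $0.48$, $0.57$ and $0.06$.

For every law of $\sigma$ that is smaller for the convex order, its total index is at most $0.12$. By Proposition 2.5, it remains the least influential parameter. If instead $\sigma$ is made uniform on $[0,\theta]$, for any $0<\theta<1$, Theorem 2.9 gives

$$S^*_{T_\sigma}\le\frac{0.06}{1-3\times0.06}\approx0.073 .$$

### 3.2. Heston model

The price of a call with strike $\mathsf K$ can be written as $\mathbb E\bigl(S_0e^{-qT}M_T-\mathsf Ke^{-rT}\bigr)_+$. Here $M_T\ge0$, and its law involves neither the interest rate $r$ nor the dividend rate $q$. The price is therefore monotone in $r$ and in $q$, and parts (2) and (3) of Theorem 2.4 apply to each of them.

With all parameters uniform on $[0,1]$, the reported total indices of $\kappa,\theta,\sigma,\rho$ add up to $0.0141$. By subadditivity and (2.6), the total index of this group is at most $0.0141\,K$ under any joint law on $[0,1]^4$ with density at most $K$, even one that makes these four parameters dependent.

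## 4. Concluding remarks

For monotone or convex models, screening by total indices under wide log-concave laws is reliable up to explicit factors, whatever the interactions and the number of other inputs. The factors $e$ and $(n+1)^2$ cannot be reduced. First order indices and Shapley effects admit no such guarantee.

The bounds are one-sided, since an input may lose all its influence when its law is narrowed. They also keep fixed the laws of the inputs outside the group whose index is measured. Without that restriction they fail even for $x_1+x_2$, where narrowing $X_2$ sends $S_{T_1}$ to $1$.

We have not determined the exact Gaussian constant for fixed $n$. It would also be useful to know whether Theorem 2.3 has a counterpart for quantile oriented or moment independent indices.
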